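\documentclass{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{pro}{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\SA}{\mathcal{F}^{(SA)}}
\newcommand{\FF}{\mathcal{F}^{(FF)}}
\DeclareMathOperator{\boltz}{boltz}

\title{How Well Can One Layer of Low-Rank Self-Attention\\ Separate Contexts?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kajitsuka and Sato proved that one softmax attention head with rank-one weights
gives every token an id that determines its context, provided that no token is
repeated. Their guaranteed gap between ids is exponentially small in
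$|\V|^4d$, where $\V$ is the vocabulary and $d$ the embedding dimension. We show
that the same architecture achieves a gap that is polynomial in the number $N$
of sequences and independent of $|\V|$ and $d$, with repeated tokens allowed. We
also find the optimal exponent up to an absolute constant. With $h$ rank-one
heads, the best worst-case gap for large $N$ is $N^{-\Theta(m_*/h)}$, where
$m_*=\min\{n,\kappa\lceil\log n/\log\kappa\rceil\}$, $n$ is the sequence length,
and $\kappa$ is the ratio of token norm to token spacing. Finally, we answer a
question of the same authors: with any fixed number of heads, a one-layer
Transformer without a quantization layer is not a universal approximator.
\end{abstract}

\section{Introduction}
In a Transformer \cite{vaswani}, tokens exchange information only through
self-attention. Many proofs of memorization and universal approximation
therefore have two stages. Attention first gives each token a \emph{context id},
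which identifies the token and the sequence containing it. A feed-forward
network then converts ids into outputs \cite{yun,kim}.

Kajitsuka and Sato \cite{ks} showed that the first stage needs only one layer,
one head and rank-one matrices. The cost is precision. For a fixed token
geometry, their ids are guaranteed to differ only by
$\exp(-\Theta(|\V|^4d\log n))$. This gap controls both the number of bits needed
to read an id and the size of the weights in the second stage.

In this paper we determine how much of this cost is necessary. The construction
in \cite{ks} uses large logits, so that the attention weights decay
geometrically. We use small random logits, so that attention reads the low-order
moments of a sequence. The best possible gap turns out to be governed by the
number of moments that two different sequences can share.

The results are the following.
\begin{enumerate}
\item We give datasets on which $h$ rank-one heads cannot achieve a gap better
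than $N^{-\Omega(m_*/h)}$ (Theorem~\ref{thm:lower}).
\item We achieve the gap $N^{-O(m_*/h)}$ on every separated dataset, with or
without repeated tokens (Theorem~\ref{thm:upper}). For one head and a fixed token
geometry, the precision falls from $O(|\V|^4d\log n)$ bits to
$O(\log n\log(nN))$ bits, and this order is optimal.
\item We deduce memorization with weights of quasi-polynomial size
(Corollary~\ref{cor:memo}). We also show that the quantization layer in the
universal approximation theorem of \cite{ks} cannot be removed
(Proposition~\ref{pro:no}).
\end{enumerate}

\subsection{Related Works}
\textbf{Contextual mappings.}
The notion is due to Yun et al.\ \cite{yun}, and the closest result to ours is
\cite[Theorem 2]{ks}. Hu et al.\ \cite{hu} extended that theorem to matrices of
any rank, with a gap of the same form and again without repeated tokens. The
construction remains in use in recent work on approximation rates \cite{he} and
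masked attention \cite{jiao}. Polynomial gaps are known for larger
architectures. Kim et al.\ \cite{kim} use $2n$ attention layers (see also
\cite{lai}), and Kajitsuka and Sato \cite{ks2} put a data-dependent feed-forward
network with $\tilde O(\sqrt N)$ parameters before the attention layer. Madden
et al.\ \cite{madden} prove that one head is injective for generic token and
position embeddings, without estimating the gap. To our knowledge, no polynomial
gap was known for a single layer acting directly on given tokens.

\textbf{Capabilities and limits of one layer.}
Yu et al.\ \cite{yu} use a pigeonhole argument to find sequences that a few heads
with bounded weights represent almost identically, and deduce parameter lower
bounds for retrieval tasks. Our lower bound concerns separated data and allows
key and query weights of any size. One block is universal if it is preceded by a
sufficiently wide embedding with positional encoding \cite{defeo}.
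Proposition~\ref{pro:no} concerns the architecture of \cite{ks}, which has no such
embedding.

\textbf{Moments of multisets.}
Encoding multisets by power sums or analytic moments is a familiar idea
\cite{zaheer,amir}. Asking how many moments two multisets can share is a form of
the Prouhet--Tarry--Escott problem, and Chebyshev polynomials are a standard tool
for its one-dimensional relatives \cite{bek}. Dimension-dependent bounds for
multivariate Vandermonde matrices appear in \cite{kunis,friedland}. We need
bounds that do not depend on the dimension. Other borrowed techniques are
credited where they are used.

\section{Preliminaries}
\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $X_{:,k}$
for the $k$-th column of $X$. The column-wise softmax is $\sigma_S$ and the ReLU
is $\sigma_R$. Logarithms are natural, and $T_k$ is the Chebyshev polynomial of
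degree $k$. The letters $c,C$ denote positive absolute constants whose values
may change. The sequence length is always $n\ge2$.

\subsection{Transformer block}
We use the architecture of \cite{ks}. A self-attention layer with $h$ heads of
size $s$ maps $Z\in\R^{d\times n}$ to
\[
\SA(Z)=Z+\sum_{t=1}^h W^{(O)}_tW^{(V)}_tZ\,
\sigma_S\!\left[(W^{(K)}_tZ)^\top W^{(Q)}_tZ\right],
\]
where $W^{(V)}_t,W^{(K)}_t,W^{(Q)}_t\in\R^{s\times d}$ and
$W^{(O)}_t\in\R^{d\times s}$. A feed-forward layer $\FF$ applies
$z\mapsto z+W^{(2)}\sigma_R[W^{(1)}z+b^{(1)}]+b^{(2)}$ to each column. A one-layer
Transformer is a composition $\FF\circ\SA$.

\section{The Optimal Gap of a Contextual Mapping}
\subsection{Problem setting}
We are given sequences $X^{(1)},\dots,X^{(N)}\in\R^{d\times n}$. Their columns are
called tokens, and $\V$ is the set of all tokens that occur. We write $X\sim X'$
if $X'$ is obtained by permuting the columns of $X$.

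\subsection{Background}
\begin{dfn}[Tokenwise separatedness \cite{ks}]
The sequences are \emph{$(r_{\min},r_{\max},\epsilon)$-separated} if
$0<r_{\min}<\|x\|<r_{\max}$ and $\|x-y\|>\epsilon$ for all tokens $x$ and all
tokens $y\ne x$.
\end{dfn}
For such data we put
\[
\kappa=\max\Big\{2,\frac{r_{\max}}{\epsilon}\Big\},\qquad
\rho=\frac{r_{\min}}{r_{\max}},\qquad
m_*=\min\Big\{n,\ \kappa\Big\lceil\frac{\log n}{\log\kappa}\Big\rceil\Big\}.
\]

\begin{dfn}[Contextual mapping]
A map $\mathcal F:\R^{d\times n}\to\R^{d\times n}$ is an
\emph{$(r,\delta)$-contextual mapping} for the data if
\begin{enumerate}
\item $\|\mathcal F(X^{(i)})_{:,k}\|<r$ for all $i,k$, and
\item $\|\mathcal F(X^{(i)})_{:,k}-\mathcal F(X^{(j)})_{:,l}\|>\delta$ whenever
$X^{(i)}_{:,k}\ne X^{(j)}_{:,l}$ or $X^{(i)}\not\sim X^{(j)}$.
\end{enumerate}
\end{dfn}
As in \cite{ks2}, contexts are compared as multisets. When no sequence repeats a
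token, this is the definition in \cite{ks}. In that case, Theorem 2 of \cite{ks}
gives one rank-one head with $r=r_{\max}+\epsilon/4$ and
\begin{equation}\label{eq:old}
\log(\epsilon/\delta)=\Theta\big(|\V|^4\,d\,\kappa\,\rho^{-1}\log n\big).
\end{equation}
So the existence of a contextual mapping is settled, and the remaining question
is quantitative.

\medskip\noindent
\textbf{What is the largest gap $\delta$ that one self-attention layer can
guarantee?}
\medskip

A gap can be inflated by scaling the output matrices, so we also keep track of
\[
\beta=\max_{t\in[h]}\max_{x\in\V}\|W^{(O)}_tW^{(V)}_tx\|.
\]

\subsection{Limits of one self-attention layer}
We begin with the obstruction. The proof is in Appendix~\ref{app:lower}.

\begin{thm}\label{thm:lower}
Let $n,\kappa\ge10^4$, $N\ge5n$ and $d\ge C\log N$. There are an integer
$m\ge\max\{6,cm_*\}$ and a $(1/11,1,1/\kappa)$-separated family of at most $N$
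sequences in $\R^{d\times n}$, none of which repeats a token, with the following
property. Suppose that a layer with $h$ heads is an $(r,\delta)$-contextual
mapping for this family, and that every $(W^{(K)}_t)^\top W^{(Q)}_t$ has rank at
most $s\ge1$. Then
\begin{equation}\label{eq:lower}
\delta\le4h\beta\,\big(81\,s\,N^{-1/(4hs)}\big)^m .
\end{equation}
If $h=1$, then $\beta\le3(r+1)$. For matrices of arbitrary rank,
\eqref{eq:lower} holds with $s=2\lceil\log n/\log\kappa\rceil$.
\end{thm}

The hard sequences come in pairs whose moments agree up to degree $m$. A head
with small logits sees little beyond these moments. A head with large logits is
captured by tokens common to both sequences. By the pigeonhole principle, some
query puts every head into one of these two situations.

\subsection{Self-attention attaining the limit}
The next theorem is the main result. It allows repeated tokens.

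\begin{thm}\label{thm:upper}
Let $X^{(1)},\dots,X^{(N)}\in\R^{d\times n}$ be
$(r_{\min},r_{\max},\epsilon)$-separated, and let $1\le h\le d$. For every head
size, there is a layer with $h$ heads, all of whose weight matrices have rank
one, that has $\beta\le\epsilon/4$ and is an $(r,\delta)$-contextual mapping with
\begin{equation}\label{eq:upper}
r=r_{\max}+\frac\epsilon4,\qquad
\delta=\epsilon\,\big(c\,\gamma\,\rho\,(nN)^{-24/h}\big)^{2m}.
\end{equation}
Here $(m,\gamma)$ may be any one of the following pairs:
\begin{enumerate}
\item[(a)] $m=\lceil46\kappa\log(4n)\rceil$ and $\gamma=1/36$;
\item[(b)] $m=2n$ and $\gamma=\big(2000\,\kappa\sqrt{\log(4n)}\big)^{-1}$;
\item[(c)] some $m\le Cm_*$ and some $\gamma\in(0,1]$, both depending only on $n$
and $\kappa$.
\end{enumerate}
\end{thm}

We outline the argument here and give the details in Appendix~\ref{app:upper}.

\begin{proof}[Proof Overview]
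Scale the data so that $r_{\max}=1$. As in \cite{ks}, the attention term is kept
below $\epsilon/4$, so the skip connection separates different tokens. It remains
to separate one token $q$ in two contexts $X\not\sim X'$.

Each head takes its keys and values from a standard Gaussian vector
$g\in\R^d$. Put $\Gamma=\sqrt{2\log(4n)}$ and
\[
\Delta_j(g)=\frac1{n\Gamma^j}\sum_{k=1}^n
\big((g^\top X_{:,k})^j-(g^\top X'_{:,k})^j\big),\qquad
\Delta(g)=\Big(\sum_{j=1}^m\Delta_j(g)^2\Big)^{1/2}.
\]
The first lemma says that the projected sequences differ in a moment of low
order.

\begin{lem}[Separation of moments]\label{lem:moment}
Let $X\not\sim X'$ have tokens in the closed unit ball, and let any two of these
tokens be equal or at distance at least $1/\kappa$, where $\kappa\ge2$. Then
$\E\,\Delta(g)^{1/m}\ge\gamma$ for each of the pairs (a), (b), (c).
\end{lem}

On a projected sequence $a\in\R^n$, a head evaluates the Boltzmann operator
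$\boltz_a(z)=a^\top\sigma_S[za]$, where the query determines $z$. The second
lemma turns a difference of moments into a difference of outputs, for most small
values of $z$.

\begin{lem}[Separation by the Boltzmann operator]\label{lem:boltz}
Let $a,b\in[-1,1]^n$ and $0<\eta\le1$. Suppose that
$|\frac1n\sum_k(a_k^j-b_k^j)|\ge\eta^m$ for some $j\in[m]$. Then, for every
$\theta>0$, the set
\[
\mathcal A=\big\{\xi\in[-1,1]:
|\boltz_a(\theta m\xi)-\boltz_b(\theta m\xi)|\le\theta^{2m}\big\}
\]
has Lebesgue measure at most $384\sqrt{\theta/\eta}$.
\end{lem}

An independent Gaussian query vector makes $z$ random. Together with
anti-concentration of polynomials, the lemmas show that a head achieves the gap
$(\gamma\rho\alpha^6/2)^{2m}$ except with probability $O(\alpha)$. The heads are
independent, so $\alpha$ of order $(nN)^{-4/h}$ suffices for a union bound.
\end{proof}

\begin{rem}[Comparison with the earlier bound]
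For one head, (a) and (b) give
\[
\log(\epsilon/\delta)=O\big(\min\{\kappa\log n\,\log(nN/\rho),\ \
n\log(nN\kappa/\rho)\}\big).
\]
This is of smaller order than \eqref{eq:old} even for the largest datasets.
Indeed, without repeated tokens we have $n\le|\V|$, and $N\le2^{|\V|}$ once
permuted copies are discarded. Approximation proofs apply the theorem to all
sequences over the grid $\{1/D,\dots,1\}^d$. There the gap improves from
exponentially small in $D^{4d}$ to $D^{-O(dn^2)}$.
\end{rem}

\begin{rem}[Several heads]
If $\log(nN)\le h\le d$, then (a) gives
$\delta\ge\epsilon\,n^{-C\kappa\log(2/\rho)}$. This bound does not depend on $N$,
$|\V|$ or $d$.
\end{rem}

To compare the two theorems, fix $n$ and $\kappa$. Let $\delta_h(N)$ be the
supremum of all $\delta$ such that every $(1/11,1,1/\kappa)$-separated family of
at most $N$ sequences, in every dimension $d\ge h$, has a $(2,\delta)$-contextual
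mapping given by $h$ rank-one heads with $\beta\le1$.

\begin{cor}[Optimal exponent]\label{cor:opt}
Let $n,\kappa\ge10^4$ and $h\ge1$. For all $N\ge N_0(n,\kappa,h)$,
\[
N^{-Cm_*/h}\le\delta_h(N)\le N^{-cm_*/h}.
\]
Moreover, $N^{-C\kappa\log n}\le\delta_1(N)\le N^{-cm_*}$ for all
$N\ge\max\{5n,81^8\}$. For fixed $\kappa$, this gives
$\log(1/\delta_1(N))=\Theta(\log n\log N)$. For $h=1$ all these bounds also hold
without the restriction $\beta\le1$.
\end{cor}
\begin{proof}
For the first claim, use Theorem~\ref{thm:upper}(c) and Theorem~\ref{thm:lower}
with $s=1$, and absorb the factors that do not depend on $N$. For the second, use
Theorem~\ref{thm:upper}(a) for the left inequality. Theorem~\ref{thm:lower} with
$\beta\le3(r+1)=9$ gives $\delta\le36N^{-m/8}\le N^{-m/16}$. Finally,
$m_*\ge\log n$.
\end{proof}

\section{Applications and Limits of Contextual Mapping}
\subsection{Memorization with controlled weights}
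Theorem~\ref{thm:upper} removes the exclusion of repeated tokens from
\cite[Corollary 1]{ks} without using positional encodings, and it bounds the
weights.

\begin{cor}\label{cor:memo}
Let $X^{(1)},\dots,X^{(N)}$ be $(\rho,1,1/\kappa)$-separated, with $\kappa\ge2$.
Let $Y^{(i)}\in[-1,1]^{d\times n}$ satisfy $Y^{(i)}_{:,k}=Y^{(j)}_{:,l}$ whenever
$X^{(i)}\sim X^{(j)}$ and $X^{(i)}_{:,k}=X^{(j)}_{:,l}$. Then a one-layer
Transformer with one rank-one head and at most $nN$ hidden units maps every
$X^{(i)}$ to $Y^{(i)}$, and all its weights have absolute value at most
$\sqrt d\,(nN/\rho)^{C\kappa\log n}$.
\end{cor}

\subsection{One-layer Transformers are not universal approximators}
Kajitsuka and Sato proved that the single-head networks $\FF_2\circ\SA\circ\FF_1$
approximate every continuous permutation equivariant function in $L^p$. In their
conclusion they ask whether the quantization layer $\FF_1$ can be omitted. It
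cannot, although $\FF\circ\SA$ memorizes every consistently labeled separated
dataset.

\begin{pro}\label{pro:no}
Let $d\ge1$ and $n\ge2$. There is a continuous permutation equivariant
$f:[0,1]^{d\times n}\to\R^{d\times n}$ such that, for every $h\ge1$ and
$1\le p\le\infty$,
\[
\inf\|f-\phi\circ\SA\|_{L^p([0,1]^{d\times n})}>0 .
\]
The infimum is over all layers with $h$ heads of any size and all continuous maps
$\phi:\R^d\to\R^d$, applied to each column.
\end{pro}

\section{Conclusions}
One layer of rank-one self-attention separates $N$ contexts with a gap that is
polynomial in $N$, and the optimal exponent has order $m_*/h$. Extra heads
therefore reduce the required precision in proportion to their number.

Some questions remain. We have not optimized the absolute constants, and the
constant $\gamma$ in Theorem~\ref{thm:upper}(c) is not explicit. For $h\ge2$ our
lower bound is stated relative to $\beta$. Theorem~\ref{thm:lower} shows that
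higher rank can reduce the exponent by at most a factor
$O(\lceil\log n/\log\kappa\rceil)$, and we do not know whether this reduction is
attained. Proposition~\ref{pro:no} does not cover a number of heads that grows
with the accuracy.

\appendix
\section{Proof of Main Results}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\begin{proof}
Put
\[
k=\lfloor\min\{n,\kappa\}/1620\rfloor\ge6,\qquad
D=\max\{1,\lfloor\log n/\log\kappa\rfloor\},\qquad m=kD .
\]
Then $m\ge cm_*$ and $(46k)^D\le n$. Lemma~\ref{lem:lattice} gives disjoint sets
$P,Q$ of unit vectors in $\R^{2D}$ whose moments agree up to degree $m$. They
have a common size $p\le(36k)^D\le e^m$.

Take a maximal set of unit vectors in $\R^{2D}$ with pairwise distances at least
$1$, and let $R$ be this set multiplied by $4$. Comparing volumes gives
$|R|\le9^D$, so $p+|R|+1\le n$. Maximality gives
\begin{equation}\label{eq:shell}
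\max_{x\in R}w^\top x\ge2\|w\|\qquad(w\in\R^{2D}).
\end{equation}

\emph{The dataset.}
Let $M=\lfloor\sqrt N/2\rfloor$. We first work in
$\R^{2D}\oplus\R^n\oplus\R^M$, and write $f_i$ and $e_a$ for the standard basis
vectors of the last two summands. Let $F$ consist of $n-p-|R|-1$ of the $f_i$.
For $a<b$ in $[M]$, include two sequences $X_{ab}$ and $X'_{ab}$ with token sets
\[
P\cup R\cup F\cup\{e_a-e_b\}\qquad\text{and}\qquad Q\cup R\cup F\cup\{e_a-e_b\}.
\]
Let $\V_0$ consist of all these tokens and all the $f_i$. For each $x\in\V_0$,
include also the probe sequence $(x+f_1/2,\dots,x+f_n/2)$. There are at most
$3\binom M2+3n\le N$ sequences, and none repeats a token.

All tokens have norm in $[1,9/2]$. Each token is the sum of an element of
$P\cup Q\cup R\cup\{0\}$ and a vector in $\frac12\Z^{n+M}$. Hence distinct tokens
are more than $1/(162k)$ apart. There are at most $N^2$ tokens. By the
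Johnson--Lindenstrauss lemma \cite{jl}, there is a linear map $\Lambda$ into
$\R^d$ such that $\|v\|/10\le\|\Lambda v\|\le\|v\|/5$ whenever $v$ is a token or a
difference of tokens. The images of the sequences under $\Lambda$ form the
dataset, which is $(1/11,1,1/\kappa)$-separated.

Given a layer, put $A_t=(W^{(K)}_t\Lambda)^\top W^{(Q)}_t\Lambda$ and
$B_t=W^{(O)}_tW^{(V)}_t\Lambda$. Let $\Pi$ be the projection onto $\R^{2D}$. The
rank hypothesis is used only through $\operatorname{rank}(\Pi A_t)\le s$. This
always holds for $s\ge2D$, which gives the last assertion of the theorem.

\emph{Choice of the query.}
Let $y=N^{1/(4hs)}$. Comparing $X_{12}$ and $X'_{12}$ at a common token shows
that $\delta\le2h\beta$. So we may assume $y\ge81s$. Put
\[
\eta=4s/y<1,\qquad\tau=m/\eta,\qquad L=\lceil M^{1/(hs)}\rceil-1 .
\]
Then $L^{hs}<M$. Since $M\ge\sqrt N/4$, we also have $L\ge y^2/4-1\ge y^2/8$.

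Write $\Pi A_te_a$ in an orthonormal basis of the range of $\Pi A_t$. As $t$
varies, this attaches at most $hs$ real numbers to each $a\in[M]$. Reduce them
modulo $2\tau$, and divide $\R/2\tau\Z$ into $L$ equal arcs. Two indices $a<b$
produce the same list of arcs. Thus every coordinate of
$w_t=\Pi A_t(e_a-e_b)$ is within $2\tau/L$ of $2\tau\Z$. It follows that, for
each $t$,
\[
\text{either}\quad\|w_t\|\le2\tau\sqrt s/L\le\tau\eta^2=m\eta
\qquad\text{or}\quad\|w_t\|\ge\tau .
\]

\emph{Comparison of the outputs.}
At the query $e_a-e_b$, head $t$ outputs $U/Z$ on $X_{ab}$. Here $Z$ and $U$ are
the sums of $e^{x^\top A_t(e_a-e_b)}$ and of $e^{x^\top A_t(e_a-e_b)}B_tx$ over
the tokens $x$ of $X_{ab}$. Define $Z'$ and $U'$ in the same way for $X'_{ab}$.
Since $\|U'\|\le\beta Z'$,
\begin{equation}\label{eq:ratio}
\Big\|\frac UZ-\frac{U'}{Z'}\Big\|\le\frac{\|U-U'\|+\beta|Z-Z'|}{Z}.
\end{equation}
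The common tokens cancel in the numerator. Only the tokens $x\in P\cup Q$ remain,
and their logits are $w_t^\top x$.

Suppose that $\|w_t\|\le m\eta$. Replace $e^{w_t^\top x}$ by its Taylor polynomial
of degree $m-1$. The polynomial terms cancel in both differences, because the
moments of $P$ and $Q$ agree up to degree $m$. Each remainder is at most
$e^m(m\eta)^m/m!\le(e^2\eta)^m$, and $Z\ge pe^{-m}$. So \eqref{eq:ratio} is at
most $4\beta(e^3\eta)^m$.

Suppose instead that $\|w_t\|\ge\tau$. The numerator is at most
$4p\beta e^{\|w_t\|}$, and $Z\ge e^{2\|w_t\|}$ by \eqref{eq:shell}. So
\eqref{eq:ratio} is at most $4\beta e^me^{-m/\eta}\le4\beta(e\eta)^m$.

The skip connections agree. Summing over the heads and using $4e^3<81$ proves
\eqref{eq:lower}.

\emph{The case $h=1$.}
Let $\beta_0=\max_{x\in\V_0}\|B_1x\|$. On the probe sequence of $x$, the attention
term is $B_1(x+\bar f/2)$ for a convex combination $\bar f$ of the $f_i$. Its
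norm is at most $r+1$. Hence $\beta_0\le r+1+\beta_0/2$, and
$\beta\le\frac32\beta_0\le3(r+1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
We use the Carbery--Wright inequality \cite[Theorem 8, with $q=1$]{cw}. There is
an absolute constant $C_0$ such that, for a standard Gaussian vector $g$ in any
dimension and a nonzero polynomial $P$ of degree at most $k$,
\begin{equation}\label{eq:cw}
\Pr\big(|P(g)|^{1/k}\le\alpha\,\E|P(g)|^{1/k}\big)\le C_0\alpha\qquad(\alpha>0).
\end{equation}
We also use the standard bound on Gaussian maxima: for any $2n$ points $x$ of the
unit ball,
\begin{equation}\label{eq:max}
\E\max_x|g^\top x|\le\Gamma .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By scaling, assume $r_{\max}=1$. Put $C_1=C_0+156$ and
\[
\alpha=\frac{(2nN)^{-4/h}}{4C_1},\qquad\eta=\frac{\alpha^2\gamma}2,\qquad
\theta_0=\alpha^4\eta .
\]
Let $g_t,u_t\in\R^d$ be independent standard Gaussian vectors. Let $v\in\R^s$ be a
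unit vector, and let $e_t$ be the standard basis vectors of $\R^d$. Define
\[
W^{(K)}_t=W^{(V)}_t=\frac\alpha\Gamma vg_t^\top,\qquad
W^{(Q)}_t=\theta_0m\alpha\,vu_t^\top,\qquad
W^{(O)}_t=\frac{\epsilon}{4\sqrt h}e_tv^\top .
\]
The output at a token $q$ of a sequence $X$ is
\begin{equation}\label{eq:output}
q+\frac\epsilon{4\sqrt h}\sum_{t=1}^h
\boltz_{a_t(X)}\big(\theta_0m\alpha\,u_t^\top q\big)\,e_t,
\qquad a_t(X)=\frac\alpha\Gamma X^\top g_t .
\end{equation}

\emph{Size of the attention term.}
For each sequence, $\E\exp(\|X^\top g_t\|_\infty^2/4)\le\sqrt2\,n$. By Markov's
inequality and a union bound, with probability at least $3/4$ all $N$ sequences
satisfy
\[
\sum_t\|X^\top g_t\|_\infty^2\le4h\log(\sqrt2\,n)+4\log(4N)
\le\Gamma^2h(2+\log z),\qquad z=(4N)^{1/h}.
\]
Since $\alpha\le1/(2z)$, this implies $\sum_t\|a_t(X)\|_\infty^2\le h$. Then the
attention term in \eqref{eq:output} has norm at most $\epsilon/4$, and also
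$\beta\le\epsilon/4$. So all outputs have norm less than $r$, and outputs at
different tokens are more than $\epsilon/2$ apart.

\emph{One head.}
Fix sequences $X\not\sim X'$ with a common token $q$, and fix $t$. Write
$a=a_t(X)$ and $b=a_t(X')$. By \eqref{eq:max}, $a,b\in[-1,1]^n$ except with
probability $\alpha$. Apply \eqref{eq:cw} to $\Delta^2$, which has degree at most
$2m$. By Lemma~\ref{lem:moment}, $\Delta(g_t)>(\alpha\gamma)^m$ except with
probability $C_0\alpha$. In that case some $j\in[m]$ satisfies
\[
\Big|\frac1n\sum_k(a_k^j-b_k^j)\Big|=\alpha^j|\Delta_j(g_t)|
\ge\frac{(\alpha^2\gamma)^m}{\sqrt m}\ge\eta^m .
\]
Condition on a $g_t$ with both properties. The argument of the Boltzmann operator
in \eqref{eq:output} equals $\theta m\xi$, where $\theta=\theta_0\|q\|$ and
$\xi=\alpha u_t^\top q/\|q\|$ is a centered Gaussian of variance $\alpha^2$. We
have $\Pr(|\xi|>1)\le\alpha$. By Lemma~\ref{lem:boltz},
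\[
\Pr(\xi\in\mathcal A)\le\frac{384\sqrt{\theta_0/\eta}}{\alpha\sqrt{2\pi}}
\le154\alpha .
\]
Therefore, except with probability $C_1\alpha$, the two Boltzmann values differ
by more than $(\rho\theta_0)^{2m}$.

\emph{All heads.}
By independence, the probability that at least $h/2$ heads fail is at most
$2^h(C_1\alpha)^{h/2}=(2nN)^{-2}$. There are at most $nN^2$ triples $(X,X',q)$.
So with probability at least $3/4$, the two outputs of every triple differ by
more than
\[
\frac{\epsilon}{4\sqrt h}\sqrt{\frac h2}\,(\rho\theta_0)^{2m}
=\frac\epsilon{4\sqrt2}\Big(\frac{\gamma\rho\alpha^6}2\Big)^{2m}
\ge\epsilon\big(c\gamma\rho(nN)^{-24/h}\big)^{2m}.
\]
This quantity is less than $\epsilon/2$. Hence the random layer has all the
required properties with probability at least $1/2$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:memo}}
\begin{proof}
Use the construction above with $h=1$ and the pair (a). With probability at least
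$7/8$ we have $\|g_1\|^2+\|u_1\|^2\le16d$. So some successful layer has weights
of size at most $4m\sqrt d$. It produces at most $nN$ distinct ids, each of norm
less than $2$ and each with a well-defined label.

By \cite[Lemma 13]{park}, there is a unit vector $v$ such that the numbers
$v^\top z$, for distinct ids $z$, are at least
$\delta'=(nN)^{-2}\sqrt{8/(\pi d)}\,\delta$ apart. Interpolate the label minus $z$
by a piecewise linear function of $v^\top z$. This uses at most one ReLU per id.
The biases are at most $3$. The output weights are differences of slopes, so they
are at most $12/\delta'$. Now substitute \eqref{eq:upper}.
\end{proof}

\subsection{Proof of Proposition~\ref{pro:no}}
\begin{proof}
It suffices to treat $p=1$. Number the entries of $X$ as $X_1,\dots,X_{dn}$, and
let $\iota(j)\in[dn]$ be congruent to $j$ modulo $dn$. Choose an open cube
$\Omega\subset(0,1)^{dn}$ whose images under column permutations have disjoint
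closures. On $\overline\Omega$ put
\[
F(X)=\sum_{j\ge1}2^{-j}\cos(4^jX_{\iota(j)}).
\]
Extend $F$ to the permuted cubes by invariance and then to $[0,1]^{dn}$ by
Tietze's theorem, and average over permutations. Let every entry of $f$ equal
this invariant function. Then $f$ is continuous and equivariant.

Suppose that the infimum is zero for some $h$. Then there are functions
$u_\nu=\phi_\nu\circ\Phi_\nu$ converging to $F$ in $L^1(\Omega)$, where
$\Phi_\nu:\R^{dn}\to\R^d$ is the first column of a layer and $\phi_\nu$ is
scalar. Since $|F|\le1$ on $\Omega$, clipping and mollifying allow us to assume
that $\phi_\nu$ is smooth and $|\phi_\nu|\le1$.

A layer is determined by the $2hd^2$ entries of the matrices
$(W^{(K)}_t)^\top W^{(Q)}_t$ and $W^{(O)}_tW^{(V)}_t$. As a function of these
entries and of $X$, its first column $\Phi$ is definable in the real exponential
field, which is o-minimal \cite{wilkie}. Since $dn>d$, the Jacobian of $\Phi$ with
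respect to $X$ has a nonzero kernel everywhere. Definable choice
\cite[Chapter 6]{dries} gives a unit vector in this kernel that depends definably
on the entries and on $X$. By the monotonicity and cell decomposition theorems
\cite[Chapter 3]{dries}, each of its components is piecewise monotone on every
axis-parallel line, with a number of pieces bounded in terms of $d,n,h$ only.

The resulting unit vector fields $V_\nu$ are therefore bounded in $BV(\Omega)$,
and $V_\nu\cdot\nabla u_\nu=0$. So there is a $K$ independent of $\nu$ such that,
for all $\psi\in C_c^\infty(\Omega)$,
\[
\Big|\int u_\nu V_\nu\cdot\nabla\psi\Big|
=\Big|\int V_\nu\cdot\nabla(u_\nu\psi)\Big|\le K\|\psi\|_\infty .
\]
By $BV$ compactness \cite[Theorem 3.23]{afp}, a subsequence of $V_\nu$ converges
in $L^1$ to a field $V\in BV(\Omega)$ with $\|V\|=1$ almost everywhere. Passing to
the limit gives $|\int FV\cdot\nabla\psi|\le K\|\psi\|_\infty$.

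Choose a component $V^i$ and $\chi\in C_c^\infty(\Omega)$ with
$I=\int\chi V^i\ne0$. For $j$ with $\iota(j)=i$, the test function
$\psi=4^{-j}\chi\sin(4^jX_i)$ yields
\[
\int F\,\chi V^i\cos(4^jX_i)=O(4^{-j}).
\]
On the other hand, $\chi V^i\in BV(\R^{dn})$, so its Fourier transform at $\xi$ is
$O(1/\|\xi\|)$. The function $F\cos(4^jX_i)$ is the constant $2^{-j-1}$ plus a
series of cosines. Their frequencies have norm at least $4^j/2$, and their
amplitudes sum to at most $1$. So the same integral equals
$2^{-j-1}I+O(4^{-j})$. This is a contradiction for large $j$.
\end{proof}

\section{Technical Lemmas}
For a polynomial $P$ in one variable, let $|P|_1$ be the sum of the absolute
values of its coefficients. This norm is submultiplicative. The recurrence
$T_{k+1}=2xT_k-T_{k-1}$ gives $|T_k|_1\le3^k$.

\subsection{Separated sets with equal moments}
We use two translates of a lattice rule, found by an averaging argument in the
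manner of Korobov \cite{korobov}.

\begin{lem}\label{lem:lattice}
For all integers $k,D\ge1$, there are disjoint sets $P,Q$ of unit vectors in
$\R^{2D}$ with $1\le|P|=|Q|\le(36k)^D$ and the following properties. Distinct
points of $P\cup Q$ are more than $1/(162k)$ apart. Every polynomial of degree at
most $kD$ has the same sum over $P$ as over $Q$.
\end{lem}
\begin{proof}
The number of $\xi\in\Z^D$ with $\|\xi\|_1\le kD$ is at most
$e^D(\sum_{j\in\Z}e^{-|j|/k})^D\le(9k)^D$. Choose a prime $p$ with
$2(9k)^D<p\le4(9k)^D$, and let $a$ be uniform in $[p-1]^D$. Each nonzero such
$\xi$ satisfies $\xi^\top a\equiv0\pmod p$ with probability at most $1/(p-1)$. So
with probability greater than $1/2$, none of them does.

Let $\langle x\rangle$ be the distance from $x$ to $\Z$, and let
$\omega=1/(648k)$. Call $\vartheta\in(\R/\Z)^D$ \emph{short} if
$\sum_j\langle\vartheta_j\rangle\le\omega D$. Suppose that $\vartheta$ is uniform
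on the torus, or that $\vartheta=la/p$ for a fixed $l\in[p-1]$. Then its
coordinates are independent, and
$\E e^{-\langle\vartheta_j\rangle/\omega}\le2p\omega/(p-1)\le3\omega$. By
Markov's inequality, $\vartheta$ is short with probability at most
$(9\omega)^D\le1/(2p)$.

We can therefore fix $a$ with the property in the first paragraph such that no
$la/p$ with $l\in[p-1]$ is short. We can then fix $\vartheta^*$ such that no
$\vartheta^*+la/p$ with $l\in[p]$ is short. Define
$\varphi(\vartheta)=D^{-1/2}(e^{2\pi i\vartheta_j})_j\in\mathbb C^D=\R^{2D}$ and
\[
P=\{\varphi(la/p):l\in[p]\},\qquad Q=\{\varphi(\vartheta^*+la/p):l\in[p]\}.
\]
Since $\|\varphi(\vartheta)-\varphi(\vartheta')\|\ge
\frac4D\sum_j\langle\vartheta_j-\vartheta'_j\rangle$, these $2p$ points are more
than $4\omega$ apart. A polynomial of degree at most $kD$, composed with
$\varphi$, is a combination of characters $e^{2\pi i\xi^\top\vartheta}$ with
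$\|\xi\|_1\le kD$. Every such character with $\xi\ne0$ sums to zero over each of
the two sets.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:moment}}
\begin{proof}
Let $c_x$ be the multiplicity of $x$ in $X$ minus its multiplicity in $X'$, and
let $S=\{x:c_x\ne0\}$. Then $S$ is nonempty, the $c_x$ are integers,
$\sum c_x=0$ and $\sum|c_x|\le2n$. Put $\lambda_x=g^\top x/\Gamma$. Every
polynomial $P$ of degree at most $m$ satisfies
\begin{equation}\label{eq:test}
\Big|\sum_{x\in S}c_xP(\lambda_x)\Big|\le n\,|P|_1\,\Delta(g).
\end{equation}
By \eqref{eq:max}, the event $\mathcal E=\{\max_S|\lambda_x|\le4\}$ has
probability at least $3/4$.

\medskip\noindent\textbf{Case (a).}
We first show that one term dominates at low temperature. The tool is Gaussian
integration by parts, as used in spin glass theory \cite{talagrand}. Let
$\tau=32\kappa^2\Gamma$, and let $\pi$ be the probability vector on $S$ with
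$\pi_x\propto|c_x|e^{\tau g^\top x}$. Then
\[
\Gamma\ge\E\,g^\top\sum_x\pi_xx
=\E\operatorname{div}_g\sum_x\pi_xx
=\frac\tau2\,\E\sum_{x,y}\pi_x\pi_y\|x-y\|^2
\ge\frac{\tau}{2\kappa^2}\,\E\big(1-\max_x\pi_x\big).
\]
Thus $\E(1-\max_x\pi_x)\le1/16$. With probability at least $1/2$, both
$\mathcal E$ and $\max_x\pi_x\ge3/4$ hold. Fix such a $g$, and put
\[
\lambda^*=\max_S\lambda_x,\qquad y_x=1+\frac{\lambda_x-\lambda^*}4\in[-1,1],
\qquad b=4\tau\Gamma=128\kappa^2\Gamma^2 .
\]
Since $\pi_x\propto|c_x|e^{b(y_x-1)}$, we have
\[
\Big|\sum_xc_xe^{b(y_x-1)}\Big|\ge\frac12\sum_x|c_x|e^{b(y_x-1)}\ge\frac12 .
\]

Next we replace the exponential by a polynomial, using the random walk expansion
in Chebyshev polynomials \cite{carne,sv}. Let $K$ be the difference of two
independent Poisson variables of mean $b/2$. Its characteristic function shows
that $e^{b(y-1)}=\E\,T_{|K|}(y)$ on $[-1,1]$. Also
$\E e^{zK}=e^{b(\cosh z-1)}\le e^{bz^2}$ for $|z|\le1$. Put
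$m_0=23\kappa\Gamma^2$, so that $m=\lceil m_0\rceil$ and $m_0\le2b$. Chernoff's
bound gives
\[
\Pr(|K|>m_0)\le2e^{-m_0^2/(4b)}\le2e^{-\Gamma^2}\le\frac1{8n}.
\]
Therefore the polynomial
\[
P(\lambda)=\E_K\Big[\mathbf 1_{|K|\le m_0}\,
T_{|K|}\Big(1+\frac{\lambda-\lambda^*}4\Big)\Big]
\]
satisfies $|\sum_xc_xP(\lambda_x)|\ge1/4$. It has degree at most $m$, and
$|P|_1\le9^m$. By \eqref{eq:test}, $\Delta(g)\ge9^{-m}/(4n)\ge18^{-m}$. This holds
with probability at least $1/2$, so $\E\Delta^{1/m}\ge1/36$.

\medskip\noindent\textbf{Case (b).}
We use Lagrange interpolation along the projection (compare \cite{friedland}).
Fix $x_0\in S$, and let $P(\lambda)=\prod_{x\in S\setminus\{x_0\}}(\lambda-\lambda_x)$.
On $\mathcal E$ we have $|P|_1\le5^m$. Each $G_x=g^\top(x_0-x)/\|x_0-x\|$ is a
standard Gaussian, so $\E\max\{0,-\log|G_x|\}\le1$. By Markov's inequality,
$\prod_x|G_x|\ge e^{-4m}$ with probability at least $3/4$. In that case
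\[
\Big|\sum_xc_xP(\lambda_x)\Big|\ge|P(\lambda_{x_0})|\ge(e^4\kappa\Gamma)^{-m}.
\]
By \eqref{eq:test} and $n\le2^m$, we get
$\Delta^{1/m}\ge(10e^4\kappa\Gamma)^{-1}\ge2\gamma$ with probability at least
$1/2$.

\medskip\noindent\textbf{Case (c).}
If $m_*=n$, use (b). Otherwise put
\[
D=\Big\lceil\frac{\log(2n)}{\log\kappa}\Big\rceil,\qquad
\ell=2\lceil3\kappa\rceil,\qquad j=(D+1)\ell,\qquad m=2(j+\ell)\le Cm_* .
\]
It suffices to prove that $\Delta$ is not identically zero. Indeed, the law of
$\Delta$ depends only on the Gram matrix of the tokens, so we may take $d=2n$. The
admissible pairs $(X,X')$ then form a compact set, since each pattern of
equalities among the tokens defines a closed set. On this set $\E\Delta^{1/m}$ is
continuous and positive, so it has a lower bound $\gamma(n,\kappa)\in(0,1]$.

Suppose then that $\Delta\equiv0$. This means that $\sum_xc_xP(x)=0$ for all
polynomials $P$ on $\R^d$ of degree at most $m$. Define
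\[
U_i=\big\{(\sqrt{|c_x|}\,P(x))_{x\in S}:\deg P\le i\big\}\subset\R^S,\qquad
H(i)=\dim U_i .
\]
We derive two incompatible bounds on $H(j+\ell)/H(j)$.

\emph{Separation forces fast growth.}
This step combines entrywise multiplication with the trace bound on rank, in the
spirit of \cite{alon}. Let
\[
Q(x,y)=\frac{T_{\ell/2}\big(1+(\kappa^{-2}-\|x-y\|^2)/2\big)}
{T_{\ell/2}(1+\kappa^{-2}/2)} .
\]
The denominator is at least $\frac12(1+1/\kappa)^{3\kappa}\ge4$. So $Q(x,x)=1$,
and $|Q(x,y)|\le1/4$ for distinct $x,y\in S$. Let $\Pi$ be the orthogonal
projection onto $U_j$, and define the symmetric matrix $A$ by
$A_{xy}=Q(x,y)\Pi_{xy}$. Since $Q$ has degree $\ell$ in $x$, the columns of $A$ lie
in $U_{j+\ell}$.

Every $v\in U_{j+\ell}$ satisfies $\sum_x\operatorname{sgn}(c_x)v_x^2=0$, because
$2(j+\ell)=m$. Applied to the columns of $A$, this gives
$A_{yy}^2\le\sum_{x\ne y}A_{xy}^2$. Hence
\[
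\|A\|_F^2\le2\sum_{x\ne y}A_{xy}^2\le\frac18\|\Pi\|_F^2=\frac{H(j)}8 .
\]
Also $H(j)^2=(\operatorname{tr}A)^2\le\operatorname{rank}(A)\|A\|_F^2$. We conclude
that $H(j+\ell)\ge8H(j)$.

\emph{A small set allows only slow growth.}
The function $H$ is the Hilbert function of the homogeneous coordinate ring of the
points $(1:x)$, $x\in S$. We use Macaulay's theorem \cite[Section 4.2]{bh},
iterated $\ell$ times. It states that there is a unique expansion
\[
H(j)=\sum_{i=1}^j\binom{i+b_i}{i},\quad b_j\ge\dots\ge b_1\ge-1,
\qquad\text{and that}\qquad
H(j+\ell)\le\sum_{i=1}^j\binom{i+\ell+b_i}{i+\ell}.
\]
Here $b_j\le D$, because $H(j)\le2n\le\kappa^D\le\binom{j+D}{j}$. For
$i\le j-\ell$, the $i$-th term of the second sum is at most the $(i+\ell)$-th term
of the first. For $i>j-\ell=D\ell$, it is at most $(1+\ell/i)^D\le e$ times the
$i$-th term of the first. So $H(j+\ell)\le(1+e)H(j)$. Since $H(j)\ge1$, this
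contradicts the previous bound.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:boltz}}
We use the Remez inequality \cite[Section 5.1]{be} in the following form. If $P$
has degree at most $k$ and $\mathcal A\subset[-1,1]$ has measure $|\mathcal A|>0$,
then $\max_{[-1,1]}|P|\le(8/|\mathcal A|)^k\sup_{\mathcal A}|P|$.

\begin{proof}
We may assume $\theta\le\eta/1152$, since otherwise the claimed bound exceeds
$2$. Put $z_0=\theta m$ and $Z_a(z)=\frac1n\sum_ke^{za_k}$, and define
\[
f=Z_a-Z_b,\qquad
G=Z_a'Z_b-Z_aZ_b'=\frac1{n^2}\sum_{k,l}(a_k-b_l)e^{z(a_k+b_l)} .
\]
Then $\boltz_a-\boltz_b=G/(Z_aZ_b)$. On $[-z_0,z_0]$, both $Z_a$ and $Z_b$ lie in
$[e^{-z_0},e^{z_0}]$, and the derivatives of order $2m$ of $f$ and $G$ are at most
$2^{2m+1}e^{2z_0}$ in absolute value. Let $P_f$ and $P_G$ be the Taylor
polynomials of degree $2m-1$ of $\xi\mapsto f(z_0\xi)$ and
$\xi\mapsto G(z_0\xi)$. On $[-1,1]$, both remainders are at most
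\[
\frac{2e^{2z_0}(2z_0)^{2m}}{(2m)!}\le2e^{2\theta m}(e\theta)^{2m}
\le E:=(16\theta^2)^m\le\Big(\frac{\eta\theta}{72}\Big)^m .
\]

The coefficient of $\xi^j$ in $P_f$ has absolute value at least
$\eta^m(\theta m)^j/j!\ge(\eta\theta)^m$. The Chebyshev coefficients of $P_f$ are
at most $2\max_{[-1,1]}|P_f|$, so $|P_f|_1\le9^m\max_{[-1,1]}|P_f|$. It follows
that
\[
\max_{[-z_0,z_0]}|f|\ge(\eta\theta/9)^m-E\ge(\eta\theta/18)^m .
\]
Since $f(0)=0$ and $(f/Z_b)'=G/Z_b^2$, we have
$\max|f|\le z_0e^{3z_0}\max|G|\le2^m\max|G|$ on this interval. Therefore
\[
\max_{[-1,1]}|P_G|\ge(\eta\theta/36)^m-E\ge(\eta\theta/72)^m .
\]

For $\xi\in\mathcal A$ we have $|G(z_0\xi)|\le e^{2z_0}\theta^{2m}\le E$, and so
$|P_G(\xi)|\le2E\le(32\theta^2)^m$. If $|\mathcal A|>0$, the Remez inequality gives
\[
(\eta\theta/72)^m\le(8/|\mathcal A|)^{2m}(32\theta^2)^m ,
\]
that is, $|\mathcal A|^2\le384^2\,\theta/\eta$.
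\end{proof}

\end{document}
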